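# The cost of variable selection for subgroup analysis of high-dimensional censored data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines how finely latent subgroups can be resolved in a Tobit model whose $s$ relevant covariates are hidden among $p\ge n$ candidates. The errors are normal with unknown variance. The subject-specific intercepts are bounded, independent of the covariates, and take at most $K$ values, where $K\ge2$ is fixed. We allow every covariate distribution under which the linear predictor has bounded median absolute value. If $p\ge s^{2+\eta}$ and $s\log^2p\le n^{1-\eta}$ for a fixed $\eta>0$, the minimax Wasserstein error for the centred distribution of the intercepts is, up to constant factors,

$$\left\{\frac{n^{-1/2}+s\log p/n}{\log^{K-1}(e+s\log p/\sqrt n)}\right\}^{1/(2K)}.$$

This is also the boundary for detecting that subgroups exist. The oracle rate $n^{-1/(4K)}$ is therefore attainable exactly when $s\log p=O(\sqrt n)$. The upper bound uses a best-subset search, and the lower bound holds for independent binary covariates with known distribution. For well-conditioned sub-Gaussian covariates, we give a polynomial-time test that keeps the oracle detection rate up to $s\log p\asymp n^{1-1/(2K)}$, together with a matching lower bound for low-degree polynomial statistics.

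**KEYWORDS** Tobit model; subgroup analysis; minimax rate; homogeneity test; oracle property

## 1. Introduction

Subgroup analysis asks whether a population splits into a few classes after the observed covariates have been accounted for. Ma and Huang (2017) gave each subject its own intercept and merged the intercepts with a concave penalty. Mixture methods instead estimate the distribution of the intercepts, and their limits are well understood when there are no covariates (Chen, 1995; Heinrich & Kahn, 2018). For $K$ normal components with unknown common variance, Wu and Yang (2020) proved that the optimal Wasserstein error is $n^{-1/(4K)}$.

Responses such as viral load are recorded only above a detection limit, which leads to the model of Tobin (1958). Fusion methods for censored responses were developed by Yan et al. (2021) and Xu et al. (2026). Tai and Aragam (2023) learned censored normal mixtures with known variance and no covariates to accuracy $\varepsilon$ from $\varepsilon^{-O(K)}$ observations. Kasahara et al. (2026) tested for heterogeneity in censored duration models.

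With many candidate covariates, an apparent subgroup may be the combined effect of variables that were not selected. Jacobson and Zou (2023) studied selection in the homogeneous Tobit model. Zhang, Wang and Zhang (2024) combined selection with fusion and applied the method to HIV mutation data. Their oracle theorem concerns the existence of a suitable local minimizer, so it does not say which subgroup structures the data can distinguish. For uncensored regression mixtures, Städler et al. (2010) obtained high-dimensional oracle inequalities, and Do et al. (2022) obtained rates for the mixing distribution in fixed dimension. To our knowledge, the optimal resolution of subgroups with an unknown sparse regression function has not been determined, with or without censoring.

This paper determines that resolution, including its logarithmic factor, when membership is independent of the covariates. There are three main findings.

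1. Under the conditions in the abstract, variable selection costs only a constant factor if $s\log p=O(\sqrt n)$. No minimum signal strength or eigenvalue condition is needed.
2. Beyond this threshold every procedure loses the oracle rate in the worst case. Rare binary covariates can make a homogeneous population indistinguishable from one with $K$ subgroups. One rate governs estimating, detecting and counting the subgroups, and censoring changes only its constant.
3. For well-conditioned sub-Gaussian covariates, subgroups can be detected in polynomial time at the oracle rate up to $s\log p\asymp n^{1-1/(2K)}$.

Several earlier ideas enter the proofs. A sparsity threshold near $\sqrt n$ is known for linear and quadratic functionals (Cai & Guo, 2017; Verzelen & Gassiat, 2018). Logarithmic gains from high frequencies appear in Cai and Jin (2010) and Comminges et al. (2021). Our upper bound adapts the positivity arguments of Lindsay (1989) and Wu and Yang (2020), replacing polynomials by bounded entire functions that tolerate both censoring and regression error. Our lower bound uses Gauss quadrature, as in Wu and Yang (2020), and the soft-covering principle of Wyner (1975). Related calculations for detecting regression effects appear in Ingster et al. (2010) and Mukherjee et al. (2015).

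Section 2 describes the model and the estimator. Section 3 gives the polynomial-time test. Section 4 states the conditions and results, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model and method

### 2.1. Model setting

We observe independent copies $(\mathbf x_i,y_i)$, $i=1,\dots,n$, of

$$y=\max(y^*,0),\qquad y^*=m(\mathbf x)+\mu+\sigma Z,\qquad m(\mathbf x)=\beta_0+\mathbf x^\top\boldsymbol\beta. \tag{1}$$

Here $\mathbf x\in\mathbb R^p$, $\mu\sim G$ and $Z\sim N(0,1)$ are independent. This is the model of Zhang et al. (2024) with randomly drawn memberships, as in their simulations. The atoms of $G$ are the subgroup effects and their weights are the subgroup proportions. Since $\beta_0$ absorbs the mean, we take $G$ to be centred.

Fix $K\ge2$ and $B\ge2$. Let $\mathcal G_K$ be the set of centred laws on $[-B,B]$ with at most $K$ atoms. Write $\delta_u$ for the point mass at $u$, and $W_1$ for the first Wasserstein distance. Homogeneity means $G=\delta_0$, and $W_1(G,\delta_0)=E|\mu|$ measures the departure from it. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

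Throughout, $p\ge n$, $s\ge1$ is a known bound on $\|\boldsymbol\beta\|_0$, and

$$\tau_n=\frac{s\log p}{n}\le1,\qquad r_n=\sqrt{\tau_n}+\left\{\frac{n^{-1/2}+\tau_n}{\log^{K-1}(e+\sqrt n\,\tau_n)}\right\}^{1/(2K)}. \tag{2}$$

### 2.2. Method

The estimator uses two constants $R\ge2B+2$ and $R_1\ge B$. They depend only on $B$ and are specified in Appendix A.2. Let $n_1=\lfloor n/2\rfloor$ and $S_{G,\sigma}(t)=P(\mu+\sigma Z>t)$.

First, draw independent $T_i$ uniformly on $[0,2R+1]$ and minimize

$$\sum_{i\le n_1}\left\{I(y_i>T_i)-S_{G,\sigma}(T_i-b_0-\mathbf x_i^\top\mathbf b)\right\}^2 \tag{3}$$

to within 1, over $G\in\mathcal G_K$, $\sigma\in[1/B,B]$, $b_0\in\mathbb R$ and $\|\mathbf b\|_0\le s$. Keep only the fitted predictor $\widehat m(\mathbf x)=\widehat b_0+\mathbf x^\top\widehat{\mathbf b}$.

Next, let $\mathcal I=\{i>n_1:|\widehat m(\mathbf x_i)|\le R\}$ and

$$\widehat S(t)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}I\{y_i-\widehat m(\mathbf x_i)>t\},\qquad t\ge R, \tag{4}$$

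with $\widehat S=0$ if $\mathcal I$ is empty. For $t\ge R$, these indicators are unchanged when $y_i$ is replaced by $y_i^*$.

The residuals still contain the error of $\widehat m$, so we fit its distribution as well. Let $\Theta$ consist of all $\theta=(a,G,\sigma,H)$ with $|a|\le R_1$, $G\in\mathcal G_K$, $\sigma\in[1/B,B]$ and $H$ any law on $\mathbb R$. With an independent $\xi\sim H$, put

$$S_\theta(t)=P(a+\mu+\xi+\sigma Z>t),\qquad v(H)=E\min(\xi^2,1).$$

The estimators $\widehat G$ and $\widehat\sigma$ are the components of any $\widehat\theta\in\Theta$ that minimizes

$$\sqrt n\,\sup_{t\ge R}|\widehat S(t)-S_\theta(t)|+v(H)/\tau_n \tag{5}$$

to within 1.

## 3. Computational algorithm

Problem (3) requires a search over supports. For sub-Gaussian covariates it can be replaced by a convex problem. Arrange the first $n_1$ observations in disjoint pairs $(\mathbf x,y),(\mathbf x',y')$, put $\mathbf z=\mathbf x-\mathbf x'$, and define

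$$\ell(\mathbf b)=I(y'>0)(y'-y+\mathbf z^\top\mathbf b)_++I(y>0)(y-y'-\mathbf z^\top\mathbf b)_+. \tag{6}$$

This is the Gehan, or pairwise difference, loss (Fygenson & Ritov, 1994; Honoré & Powell, 1994). Penalized pairwise difference estimation was studied by Pan and Xie (2023). We use it as the first step of a homogeneity test.

**Algorithm 1** A test for the existence of subgroups

**Require:** constants $M_1,M_2>0$.

1. Let $\widehat{\boldsymbol\beta}$ minimize the average of $\ell(\mathbf b)$ over the pairs plus $M_1\sqrt{\log p/n}\,\|\mathbf b\|_1$.
2. Compute (4) with $\widehat m(\mathbf x)=\mathbf x^\top\widehat{\boldsymbol\beta}$.
3. Consider $\theta=(a,\delta_0,\sigma,H)\in\Theta$ with $a,\sigma\in n^{-1}\mathbb Z$ and $H$ supported on $n^{-1}\mathbb Z\cap[-n,n]$. Reject homogeneity if no such $\theta$ satisfies

$$\int u^{2K}\,dH(u)\le M_2\tau_n^K,\qquad \sup_{t\ge R}|\widehat S(t)-S_\theta(t)|\le M_2n^{-1/2}. \tag{7}$$

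**Remark:** Step 1 is a linear program. By monotonicity, the supremum in (7) need only be checked at $R$ and on both sides of each jump of $\widehat S$. Step 3 thus consists of $O(n^2)$ linear feasibility problems in the weights of $H$. The running time is polynomial in $n$ and $p$.

## 4. Theoretical properties

### 4.1. Technical conditions

(C1): $G\in\mathcal G_K$, $\sigma\in[1/B,B]$ and $\|\boldsymbol\beta\|_0\le s$.

(C2): $P(|m(\mathbf x)|\le B)\ge1/2$.

(C3): For a fixed $\eta\in(0,1/2)$, $s^{2+\eta}\le p$ and $s\log^2p\le n^{1-\eta}$.

(C4): $Em(\mathbf x)^2\le B^2$. For all $\mathbf b\in\mathbb R^p$, $E\exp(\mathbf x^\top\mathbf b)\le\exp(B^2\|\mathbf b\|_2^2/2)$ and $E(\mathbf x^\top\mathbf b)^2\ge\|\mathbf b\|_2^2/B^2$.

Let $\mathcal P$ be the class of all laws in (1) satisfying (C1) and (C2). Condition (C2) keeps the censoring rate away from one, and it allows dependent and heavy-tailed covariates. Condition (C3) is used only for lower bounds. Under (C3), the first term of $r_n$ is negligible. Condition (C4) is used only in Theorems 4.3 and 4.4.

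The constants $c$ and $C$ are positive and may change from line to line. They depend only on $K$ and $B$, and on $\eta$ and $\alpha$ where these appear.

### 4.2. Theoretical results

The upper bound rests on a deterministic inequality.

**Proposition 4.1:** *Let $\theta_j=(a_j,G_j,\sigma_j,H_j)\in\Theta$ for $j=0,1$, and let $\varepsilon,v>0$. Suppose that $v(H_j)\le v$ and $\sup_{t\ge R}|S_{\theta_0}(t)-S_{\theta_1}(t)|\le\varepsilon$. Then*

$$W_1(G_0,G_1)+|\sigma_0^2-\sigma_1^2|^{1/2}\le C\omega,\qquad \omega=\sqrt v+\left\{\frac{\varepsilon+v}{\log^{K-1}(e+v/\varepsilon)}\right\}^{1/(2K)}.$$

**Theorem 4.1:** *The estimators of Section 2.2 satisfy*

$$\sup_{\mathcal P}E\left\{W_1(\widehat G,G)^2+|\widehat\sigma^2-\sigma^2|\right\}\le Cr_n^2.$$

Let $\zeta$ have the $K$-point Gauss–Hermite law. It is symmetric and has the same first $2K-1$ moments as $Z$. Let $G^h$ be the law of $h\zeta$.

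**Theorem 4.2:** *Assume (C3) and fix $\alpha\in(0,1)$. For all sufficiently large $n$, there are $h\ge cr_n$ and a law of $\mathbf x$ with independent Bernoulli coordinates such that the following holds. Among the members of $\mathcal P$ with this covariate law, every test of*

$$(G,\sigma^2)=(\delta_0,1)\qquad\text{against}\qquad(G,\sigma^2)=(G^h,1-h^2)$$

*has worst-case error probabilities whose sum is at least $1-\alpha$. This remains true if the uncensored responses are observed.*

**Corollary 4.1:** *Assume (C3) and let $n$ be sufficiently large.*

*(i) The minimax risks satisfy*

$$\inf_{\widetilde G}\sup_{\mathcal P}EW_1(\widetilde G,G)\asymp r_n,\qquad \inf_{\widetilde\sigma}\sup_{\mathcal P}E|\widetilde\sigma^2-\sigma^2|\asymp r_n^2.$$

*(ii) Over $\mathcal P$, homogeneity can be tested against $E|\mu|\ge Mr_n$ with total error at most $C/M^2$. For each $\alpha\in(0,1)$ there is $M>0$, independent of $n$, for which every test has total error at least $1-\alpha$.*

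*(iii) Let $w(G)$ be the smallest weight of $G$ and $b(G)$ the smallest gap between its atoms, with $b(\delta_0)=\infty$. Over the members of $\mathcal P$ with $w(G)b(G)\ge Mr_n$, the number of subgroups can be found with error probability at most $C/M^2$. For a sufficiently small fixed $M$, every procedure has worst-case error probability at least $1/3$.*

Under (C3), $r_n\asymp n^{-1/(4K)}$ if and only if $s\log p=O(\sqrt n)$. The loss beyond this point comes from not knowing the support. In the construction for Theorem 4.2, only a vanishing fraction of subjects carry an active covariate. An analyst who knew the support could discard them and attain $n^{-1/(4K)}$ by Proposition 4.1.

Light-tailed covariates allow detection at the oracle rate over a much wider range.

**Theorem 4.3:** *For each $\alpha\in(0,1)$ there are constants $c,M_1,M_2,M$ such that the following holds when $\tau_n\le c$. Under (C1) and (C4), Algorithm 1 rejects with probability at most $\alpha$ if $G=\delta_0$. It rejects with probability at least $1-\alpha$ if*

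$$E|\mu|\ge M\left(n^{-1/(4K)}+\sqrt{\tau_n}\right). \tag{8}$$

The first term in (8) is necessary even when $\boldsymbol\beta=\mathbf0$, as shown at the start of Appendix A.3. It dominates when $s\log p\le n^{1-1/(2K)}$. The next result shows that the second term is necessary for low-degree polynomials, a common proxy for efficient tests (Kunisky et al., 2019).

**Theorem 4.4:** *Suppose that $s^{2+\eta}\le p$ for a fixed $\eta\in(0,1/2)$, and let $h=\kappa\sqrt{\tau_n}$ for a sufficiently small constant $\kappa>0$. There are a sample law $\mathbb Q$ with $G=G^h$ and a mixture $\mathbb P$ of sample laws with $G=\delta_0$, all satisfying (C1) and (C4), such that*

$$|E_{\mathbb P}T-E_{\mathbb Q}T|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}T}.$$

*This holds uniformly over statistics $T\in L^2(\mathbb Q)$ that are polynomials in the covariates of degree at most $(\eta/16)(s^{2K}/n)^{1/(2K-1)}$, with coefficients depending arbitrarily on the responses.*

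If $p$ is polynomial in $n$ and the second term of (8) dominates, the permitted degree grows as a positive power of $n$.

## 5. Conclusion

We have found the minimax rate for estimating, detecting and counting latent subgroups in a sparse Tobit model under (C1)–(C3). Over unrestricted covariate distributions, the oracle rate is attainable exactly when $s\log p=O(\sqrt n)$. Independent rare binary indicators already produce the worst case.

The results require fixed $K$, normal errors and memberships independent of the covariates. They concern the subgroup structure and do not assert recovery of individual labels. Two questions remain open. One is whether $r_n$ can be attained over $\mathcal P$ in polynomial time. The other is whether unrestricted computation can improve (8) under (C4), since Theorem 4.4 covers only low-degree statistics.

## Appendix

### A.1 Proof of Proposition 4.1

For $J\ge1$, define

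$$\|f\|_{(J)}=\max_{0\le l\le2K}J^{-l}\|f^{(l)}\|_\infty,\qquad e_J(u)=\int_0^{Ju}\left(\frac{\sin w}{w}\right)^2e^{-w^2/(8KJ^2)}\,dw.$$

The function $e_J$ is entire, odd and strictly increasing on $\mathbb R$, with $|e_J(u)|\asymp\min(J|u|,1)$. Given nodes $z_1,\dots,z_{2K}$ in a fixed bounded interval, put $\Lambda_0=1$ and $\Lambda_k(u)=\prod_{i\le k}e_J(u-z_i)$. Then $\|\Lambda_k\|_{(J)}\le C$.

**Lemma A.1:** *Every $f\in C^{2K}(\mathbb R)$ with $\|f\|_{(J)}<\infty$ can be written as $f=\sum_{k<2K}c_k\Lambda_k+\widetilde f\Lambda_{2K}$, where $|c_k|$ and $\|\widetilde f\|_\infty$ are at most $C\|f\|_{(J)}$.*

**Proof:** Set $f_0=f$ and $f_k(u)=\{f_{k-1}(u)-f_{k-1}(z_k)\}/e_J(u-z_k)$. The expansion holds with $c_k=f_k(z_{k+1})$ and $\widetilde f=f_{2K}$.

To bound $f_k$, use the variable $w=J(u-z_k)$. On $|w|\le2$, the denominator divided by $w$ is bounded below and has bounded derivatives, uniformly in $J$. The numerator divided by $w$ is an average of the first derivative of $f_{k-1}$. On $|w|\ge1$, the reciprocal of the denominator and its derivatives are bounded. Each step therefore costs one derivative and a constant factor. ∎

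**Lemma A.2:** *Let $\nu(f)=Ef(V_1)-Ef(V_0)$ for random variables $V_0,V_1$. Suppose that $|\nu(f)|\le D\|f\|_{(1)}$ for all $f$, and that $|\nu(\Phi(\cdot-t))|\le\varepsilon\le D$ for all $t\ge0$. There are constants $C_1$ and $\gamma\in(0,1)$ such that*

$$|\nu(\Lambda_k)|\le e^{C_1J^2}D^{1-\gamma}\varepsilon^\gamma,\qquad 1\le k\le2K,\quad J\ge1.$$

**Proof:** The function $F(z)=\nu(\Phi(\cdot-z))$ is entire. Since $\|\Phi(\cdot-z)\|_{(1)}\le Ce^{(\operatorname{Im}z)^2}$, we have $|F(z)|\le CDe^{(\operatorname{Im}z)^2}$.

Consider the disc $|z|<2T$ slit along $[0,2T)$. The harmonic measure of the slit is at least an absolute constant $\gamma_0>0$ at every point of $[-T,0)$. Indeed, it is scale invariant, positive and continuous there, and tends to one at the tip. The two-constants theorem (Ransford, 1995) bounds $\log|F|$ by the average of its boundary bounds under harmonic measure. Hence

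$$|F(t)|\le CDe^{4T^2}(\varepsilon/D)^{\gamma_0},\qquad t\ge-T.$$

Take $T^2=(\gamma_0/8)\log(D/\varepsilon)$. Then $|F|\le CD(\varepsilon/D)^{\gamma_0/2}$ on $[-T,\infty)$, while $|F|\le CD$ on $\mathbb R$.

From $|\sin w/w|\le e^{|\operatorname{Im}w|}$ we obtain

$$|e_J'(x+iy)|\le Je^{2J|y|+(y^2-x^2)/(8K)},\qquad |e_J(x+iy)|\le3e^{3J|y|+y^2/(8K)}.$$

The product rule gives

$$|\Lambda_k'(x+iy)|\le CJ\exp\{6KJ|y|+y^2/4-x^2/(16K)\}.$$

Thus $\psi(t)=E\Lambda_k'(t+iZ)$ satisfies $|\psi(t)|\le e^{CJ^2-t^2/(16K)}$. For an independent standard normal $Z'$, the variable $Z'+iZ$ is rotation invariant, so the mean value property gives $\psi*\phi=\Lambda_k'$. Therefore $\Lambda_k(u)=\Lambda_k(-\infty)+\int\psi(t)\Phi(u-t)\,dt$, and $\nu(\Lambda_k)=\int\psi F$. Splitting this integral at $-T$ proves the lemma. ∎

We now prove the proposition. We may assume $\omega<1/2$, since its left side is bounded. Since $\varepsilon\le C\omega^{2K}$, we then have $\varepsilon+v\le C\omega^2$.

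Let $\xi_j\sim H_j$ and $\bar\xi_j=E\xi_jI(|\xi_j|\le1)$, so that $\bar\xi_j^2\le v$. Taylor's formula on $\{|\xi_j|\le1\}$ gives

$$|Ef(u+\xi_j)-f(u+\bar\xi_j)|\le Cv(\|f\|_\infty+\|f''\|_\infty). \tag{A1}$$

Assume $\sigma_0\le\sigma_1$. An affine change of variable, which affects only constants, makes $\sigma_0=1$ and moves $R$ to 0. Put $q=\sigma_1^2-1$. With $\mu_j\sim G_j$ and independent summands, define

$$V_0=a_0+\mu_0+\xi_0,\qquad V_1=a_1+\mu_1+\sqrt qZ+\xi_1.$$

Let $U_j$ be $V_j$ with $\xi_j$ replaced by $\bar\xi_j$. Define $\nu$ as in Lemma A.2, and let $\nu^0(f)=Ef(U_1)-Ef(U_0)$. By assumption, $|\nu(\Phi(\cdot-t))|\le\varepsilon$ for $t\ge0$.

**Step (i): Smooth test functions.** Take as nodes the atoms of $U_0$, each listed a positive even number of times. Then $\Lambda_{2K}\ge0$ and $\Lambda_{2K}(U_0)=0$, so $|\nu^0(\widetilde f\Lambda_{2K})|\le\|\widetilde f\|_\infty\nu^0(\Lambda_{2K})$. With $N_J=\sum_{k=1}^{2K}|\nu^0(\Lambda_k)|$, Lemma A.1 gives

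$$|\nu^0(f)|\le CN_J\|f\|_{(J)}. \tag{A2}$$

By (A1) and (A2), Lemma A.2 applies with $D=C(N_1+v+\varepsilon)$. Using (A1) again,

$$N_J\le CvJ^2+Ce^{C_1J^2}D^{1-\gamma}\varepsilon^\gamma.$$

At $J=1$, Young's inequality gives $D\le C(v+\varepsilon)$. Define $J_*^2=1+(\gamma/C_1)\log(1+v/\varepsilon)$, which is of order $\log(e+v/\varepsilon)$. Substituting the bound on $D$ yields

$$N_J\le C(v+\varepsilon)J^2,\qquad1\le J\le J_*. \tag{A3}$$

**Step (ii): Lipschitz test functions.** Let $f$ be 1-Lipschitz with $\|f\|_\infty\le C$, and put $f_r(u)=Ef(u+rZ)$. Then $\|f-f_r\|_\infty\le r$ and $\|(f_r-f_{2r})^{(l)}\|_\infty\le Cr^{1-l}$ for $0\le l\le 2K$. For $r\le1/2$, apply (A2) and (A3) with $J=\min(J_*,1/r)$:

$$|\nu^0(f_r-f_{2r})|\le C(v+\varepsilon)\left(r^{-1}+J_*^{2-2K}r^{1-2K}\right).$$

Also $|\nu^0(f_1)|\le C(v+\varepsilon)$. Let $h\in[\omega,2\omega)$ be a power of two. Summing over $r=h,2h,\dots,1/2$ gives

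$$|\nu^0(f)|\le2h+C(v+\varepsilon)\left(h^{-1}+J_*^{2-2K}h^{1-2K}\right)\le C\omega. \tag{A4}$$

Take $f$ to be the distance to the support of $U_0$, truncated at 1. If $q>0$, the density of $U_1$ is at most $(2\pi q)^{-1/2}$. So $U_1$ lies farther than $\sqrt q/(2K)$ from that support with probability at least $1/2$. As $q$ is bounded, (A4) gives $\sqrt q\le C\omega$.

By (A4) and Kantorovich duality, the bounded variables $U_0$ and $U_1-\sqrt qZ$ are within $C\omega$ in $W_1$. Centring both at most doubles this distance. ∎

### A.2 Proof of Theorem 4.1

Choose $c_0>0$ so that every $S_{G,\sigma}$ allowed by (C1) lies in $[c_0,1-c_0]$ on $|t|\le B+1$. Choose $R\ge2B+2$ so that all these functions lie outside $[c_0/2,1-c_0/2]$ on $|t|\ge R-1$.

**Step (i): The preliminary fit.** In (3), the true regression function is $f^*(\mathbf x,t)=S_{G,\sigma}(t-m(\mathbf x))$. Let $\widehat f$ be the fitted function, and let $\Delta$ be its $L^2$ distance from $f^*$ under the law of $(\mathbf x,T)$.

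We use Theorem 11.4 of Györfi et al. (2002). For responses and candidate functions bounded by one, it implies that a fit whose sum of squares exceeds that of $f^*$ by at most 1 satisfies

$$P(\Delta^2>t+2/n_1)\le14\,\mathcal N(t/80)\exp(-n_1t/5136).$$

Here $\mathcal N$ is the largest empirical $L^1$ covering number of the class.

The functions $S_{G,\sigma}$ have a uniform $t$-net of size $(C/t)^{2K}$. For a fixed $S_{G,\sigma}$ and a fixed support, the candidates are monotone transforms of members of a vector space of dimension $s+2$. They form a VC-subgraph class with covering number at most $(C/t)^{Cs}$. Hence $\log\mathcal N(t)\le s\log p+Cs\log(C/t)$ for $t\le1$. Since $p\ge n$, integration gives $E\Delta^2\le C\tau_n$.

**Step (ii): The residuals.** Condition on the first stage, and put

$$d(\mathbf x)^2=\int_0^{2R+1}\{\widehat f(\mathbf x,t)-f^*(\mathbf x,t)\}^2dt.$$

If $|m(\mathbf x)|\le B$ and $|\widehat m(\mathbf x)|>R$, the range $t\in[0,1]$ gives $d(\mathbf x)\ge c_0/2$. By (C2), $P(|\widehat m(\mathbf x)|\le R)\ge1/4$ whenever $\Delta\le c$. The event $\Delta>c$ has probability at most $C\tau_n$ and contributes at most $Cr_n^2$ to the risk. We work on its complement.

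Let $\widetilde S$ be the survival function fitted in (3), and define

$$\Psi(z)=\int_R^{R+1}S_{G,\sigma}(u-z)\,du.$$

This function increases from 0 to 1. Uniformly under (C1), it approaches these limits and has derivative bounded below on compact sets. The number $\int_R^{R+1}\widetilde S$ is bounded away from 0 and 1. It therefore equals $\Psi(a)$ with $|a|\le R_1$, for a constant $R_1\ge B$.

If $|\widehat m(\mathbf x)|\le R$, integrating over $t\in\widehat m(\mathbf x)+[R,R+1]$ gives

$$|\Psi(m(\mathbf x)-\widehat m(\mathbf x))-\Psi(a)|\le d(\mathbf x).$$

Thus $\xi=m(\mathbf x)-\widehat m(\mathbf x)-a$ satisfies $\min(|\xi|,1)\le Cd(\mathbf x)$. Its law $H$, conditional on $|\widehat m(\mathbf x)|\le R$, has $v(H)\le C\Delta^2$. Selection depends only on $\mathbf x$. Hence, given $\mathcal I$, the function $\widehat S$ agrees on $[R,\infty)$ with an empirical survival function for $S_\theta$, where $\theta=(a,G,\sigma,H)$.

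**Step (iii): The final fit.** Let $Y$ be one plus the value of (5) at this $\theta$. The Dvoretzky–Kiefer–Wolfowitz inequality, the binomial law of $|\mathcal I|$ and Step (i) give $E\{YI(\Delta\le c)\}\le C$. The value of (5) at $\widehat\theta$ is at most $Y$. So Proposition 4.1 applies to $\theta$ and $\widehat\theta$ with $\varepsilon=2Y/\sqrt n$ and $v=2Y\tau_n$. For these values, $\omega^2\le2Yr_n^2$. Taking expectations completes the proof. ∎

### A.3 Proof of Theorem 4.2

We give the test the uncensored responses, which can only help it. Let $He_j$ be the probabilists' Hermite polynomials. By Mehler's formula, the density of $h\zeta+\sqrt{1-h^2}Z$ is

$$f_h=\phi\sum_{j\ge0}a_j\frac{He_j}{j!},\qquad a_j=h^jE\,He_j(\zeta).$$

Here $a_j=0$ for odd $j$ and for $1\le j<2K$. Cramér's inequality $|He_j(u)|\le1.09\sqrt{j!}\,e^{u^2/4}$ gives $|a_j|\le Ch^j\sqrt{j!}$.

For $h\le1/2$, it follows that $\chi^2(f_h\|\phi)\le Ch^{4K}$. With $m=0$ and $h=cn^{-1/(4K)}$, the two sample laws are within $\alpha$ in total variation, for any covariate law. This proves the theorem when $\tau_n\le n^{-1/2}$.

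Assume from now on that $\tau_n>n^{-1/2}$. Then (C3) gives $s=(s\log p)^2/(s\log^2p)\ge n^\eta$. Put $k_0=\lceil1/\eta\rceil$ and $A=2k_0$.

**Lemma A.3:** *Let $L\ge2K$ be an integer with $h\sqrt L\le1$. There is a signed measure $\rho$ with at most $2L+1$ atoms such that $\rho(\mathbb R)=0$, $\int u^j\,d\rho=a_j$ for $1\le j\le L$, and*

$$\int\left(u^2e^{Au^2}+L^{-1}\right)d|\rho|\le C_2h^{2K}L^{K-1}.$$

**Proof:** On polynomials $Q(u)=\sum q_ju^j$ of degree at most $L-2$, use the norm $\|Q\|=\sup_u|Q(u)|e^{-Au^2}$. The weighted Markov inequality (Freud, 1977) states that $\|Q'\|\le C\sqrt L\|Q\|$. Hence $|q_j|\le(C\sqrt L)^j\|Q\|/j!$. The functional $\mathcal L(Q)=\sum q_ja_{j+2}$ therefore satisfies

$$|\mathcal L(Q)|\le C\|Q\|\sum_{j\ge2K-2}\frac{(C\sqrt L)^jh^{j+2}\sqrt{(j+2)!}}{j!}\le Ch^{2K}L^{K-1}\|Q\|.$$

For small $c$, the Markov inequality and the mean value theorem also show that restricting the supremum to $|u|\ge c/\sqrt L$ changes the norm by at most a factor 4. By the Hahn–Banach and Carathéodory theorems,

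$$\mathcal L(Q)=\sum_{i\le L}c_iQ(u_i)e^{-Au_i^2},\qquad |u_i|\ge c/\sqrt L,\qquad\sum|c_i|\le Ch^{2K}L^{K-1}.$$

Take $\rho=\sum_ic_iu_i^{-2}e^{-Au_i^2}(\tfrac12\delta_{u_i}+\tfrac12\delta_{-u_i}-\delta_0)$. Its odd moments vanish. For even $2\le j\le L$, its $j$th moment is $\mathcal L(u^{j-2})=a_j$. The stated bound follows from $u_i^{-2}\le CL$. ∎

Let $\kappa>0$ be a small constant; the constants $C$ below do not depend on it. Define $L$, $v$ and $h$ by

$$L=2K+\lceil\log_2(e+\sqrt n\,\tau_n)\rceil,\qquad v=\kappa\tau_n=C_2h^{2K}L^{K-1}.$$

For fixed $\kappa$, we have $h\asymp r_n$, $L=O(\log n)$ and $h\sqrt L\to0$. Take $\rho$ from Lemma A.3 and put $\bar\rho=2|\rho|$. By (C3), its mass satisfies $\lambda:=\bar\rho(\mathbb R)\le2Lv\le n^{-\eta}$ for small $\kappa$.

**Step (i): Two nearly equal response distributions.** Define

$$\Pi_1=\sum_{k\ge1}\frac{\bar\rho^{*k}}k,\qquad\Pi_0=\sum_{k\ge1}\frac{\bar\rho^{*k}-(-\rho)^{*k}}k.$$

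Every term is a nonnegative measure. Let $H_j$ be the compound Poisson law with Lévy measure $\Pi_j$. Comparing characteristic functions gives

$$H_1=(1-\lambda)\sum_{k\ge0}\bar\rho^{*k},\qquad H_0=H_1*(\delta_0+\rho).$$

Since $H_1*\bar\rho\le H_1$, we have $H_0\ge H_1/2$. Put $g=(\delta_0+\rho)*\phi$, $P_0=H_0*\phi=H_1*g$ and $P_1=H_1*f_h$. The Cauchy–Schwarz inequality and Hermite orthogonality give

$$\chi^2(P_1\|P_0)\le2\int\frac{\{H_1*(g-f_h)\}^2}{H_1*\phi}\le2\int\frac{(g-f_h)^2}\phi=2\sum_{j>L}\frac{(\int u^jd\rho-a_j)^2}{j!}.$$

Moreover,

$$\Big(\int u^jd\rho\Big)^2\le v^2\sup_uu^{2j-4}e^{-2Au^2}\le v^2(j-2)!\,(2A)^{-(j-2)}.$$

Together with the bound on $a_j$, this yields

$$\chi^2(P_1\|P_0)\le Cv^24^{-L}\le C\kappa^2/n. \tag{A5}$$

**Step (ii): Binary covariates.** Keep only the terms $k\le k_0$ of $\Pi_j$, and call the result $\Pi_j'$. The discarded mass is $O(n^{-1-\eta})$. The measure $\Pi_j'$ has $O(\log^{k_0}n)$ atoms.

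Let $\varpi(u)=e^{2u^2}-1+1/L$. For $k\le k_0$ we have $2(u_1+\dots+u_k)^2\le A\sum u_i^2$. Also $\int e^{Au^2}d\bar\rho\le\lambda+2Av$. Hence

$$\int\varpi\,d\bar\rho^{*k}\le(\lambda+2Av)^k-\lambda^k+\lambda^k/L\le Cv,$$

and so $\int\varpi\,d\Pi_j'\le Cv$. Split each nonzero atom $u$ of $\Pi_j'$ into as few equal pieces as possible, subject to the mass $\vartheta$ of each piece satisfying

$$\vartheta\,\varpi(u)\le\frac{\eta\log p}{6n}. \tag{A6}$$

For each $j$, the number of pieces is at most $C\kappa s+O(\log^{k_0}n)$. This is at most $s$ for small $\kappa$ and large $n$.

Give each piece of $\Pi_0'$ and of $\Pi_1'$ its own block of $N=\lfloor p/(2s)\rfloor$ covariates, each Bernoulli$(\vartheta)$. Let the remaining covariates be Bernoulli$(1/2)$, and make all covariates independent. This one covariate law is used under both hypotheses.

Under hypothesis $j$, choose one covariate uniformly and independently from each block belonging to $\Pi_j'$, and give it the corresponding coefficient $u$. Set all other coefficients and $\beta_0$ to zero. Then $\|\boldsymbol\beta\|_0\le s$ and $P(m(\mathbf x)\ne0)\le C\lambda$, so all resulting laws belong to $\mathcal P$.

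The law of $m(\mathbf x)$ does not depend on which covariates were chosen. Hence the $y_i^*$ are independent and identically distributed even after averaging over the choices. Bernoulli and Poisson laws with mean $\vartheta$ differ by at most $\vartheta^2$ in total variation. By (A6), the sum over the pieces satisfies

$$n\sum\vartheta^2\le CL\lambda\log p\le CL^2\tau_n\log p=o(1).$$

Thus the law of $\mathbf y^*=(y_1^*,\dots,y_n^*)$ under hypothesis $j$ is within $o(1)$ of $P_j^{\otimes n}$ in total variation.

**Step (iii): The covariates reveal almost nothing.** Fix either hypothesis. Let $\mathbf X$ be the design matrix. For a block $t$ used under this hypothesis, let $\mathbf X_t$ be its submatrix and $\mathbf X_{t,l_t}$ its chosen column. Write $\mathsf I$ for mutual information. The blocks are independent. Apply the chain rule, and in the term for block $t$ reveal all other blocks, their choices and the intercepts. This gives

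$$\mathsf I(\mathbf X;\mathbf y^*)\le\sum_t\mathsf I(\mathbf X_t;\,u_t\mathbf X_{t,l_t}+\sigma\mathbf Z).$$

Consider one block with parameters $(u,\vartheta)$. Let $\phi_u$ be the $N(u,\sigma^2)$ density and $\bar\phi=(1-\vartheta)\phi_0+\vartheta\phi_u$. Since $\sigma^2\ge1/2$,

$$\chi:=\vartheta(1-\vartheta)\int\frac{(\phi_u-\phi_0)^2}{\bar\phi}\le\vartheta(e^{u^2/\sigma^2}-1)\le\frac{\eta\log p}{6n}.$$

The likelihood ratio of the conditional output law given $\mathbf X_t$ to $\bar\phi^{\otimes n}$ is an average over the $N$ columns. For each fixed output, these $N$ terms are independent with mean one. The expected chi-square divergence is therefore $\{(1+\chi)^n-1\}/N\le p^{\eta/6}/N$, and it bounds the mutual information. Using $s^2\le p^{1-\eta/3}$,

$$\mathsf I(\mathbf X;\mathbf y^*)\le4s^2p^{\eta/6-1}\le4p^{-\eta/6}=o(1).$$

By Pinsker's inequality and Step (ii), the joint law under hypothesis $j$ is within $o(1)$ of $P_{\mathbf X}\otimes P_j^{\otimes n}$. By (A5), the two joint laws differ by at most $C\kappa+o(1)$ in total variation. Taking $\kappa$ small proves the theorem. ∎

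### A.4 Proof of Corollary 4.1

Theorem 4.1 gives the upper bounds in (i). For (ii), reject when $W_1(\widehat G,\delta_0)>Mr_n/2$ and apply Markov's inequality.

For (iii), report the smallest number of atoms of a law within $Mr_n/5$ of $\widehat G$. A law with fewer atoms than $G$ has no atom in one of the disjoint open intervals of radius $b(G)/2$ around the atoms of $G$. Its distance from $G$ is thus at least $w(G)b(G)/2\ge Mr_n/2$. So the answer is correct whenever $W_1(\widehat G,G)\le Mr_n/5$.

All lower bounds follow from Theorem 4.2 by reduction to testing. Indeed, $W_1(G^h,\delta_0)\asymp h$ and $w(G^h)b(G^h)\asymp h$, and the two error variances differ by $h^2$. ∎

### A.5 Proof of Theorem 4.3

**Lemma A.4:** *Let $\theta_0=(a_0,\delta_0,\sigma_0,H_0)$ and $\theta_1=(a_1,G,\sigma_1,H_1)$ belong to $\Theta$, and let $d,\varepsilon>0$. If $\int u^{2K}dH_j\le d^{2K}$ for $j=0,1$ and $\sup_{t\ge R}|S_{\theta_0}(t)-S_{\theta_1}(t)|\le\varepsilon$, then $E|\mu|\le C(d+\varepsilon^{1/(2K)})$.*

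**Proof:** Normalize so that $R=0$ and $\min(\sigma_0,\sigma_1)=1$. With $q=\sigma_0^2-\sigma_1^2$, put

$$V_0=a_0+\xi_0+\sqrt{q_+}Z,\qquad V_1=a_1+\mu+\xi_1+\sqrt{(-q)_+}Z.$$

Take $J=1$ and all nodes equal to $a_0$, and let $N=\sum_k|\nu(\Lambda_k)|$. Since $e_1$ is 1-Lipschitz, $E\Lambda_{2K}(V_0)\le C(d^{2K}+q_+^K)$. Also $E\Lambda_{2K}(V_1)\le N+E\Lambda_{2K}(V_0)$. Lemmas A.1 and A.2 give

$$N\le C(N+\varepsilon+d^{2K}+q_+^K)^{1-\gamma}\varepsilon^\gamma. \tag{A7}$$

We claim that $q_+\le C(d^2+\varepsilon^{1/K})$. Otherwise there is a sequence with $q>0$, $d^2/q\to0$ and $\varepsilon/q^K\to0$. By (A7), $N/q^K\to0$. As $q$ is bounded, the first $2K$ moments of $Y_j=e_1(V_j-a_0)/\sqrt q$, $j=0,1$, differ by $o(1)$.

Pass to a subsequence on which $q\to q_\infty$. Then $Y_0$ converges in $L^{2K}$ to $e_1(\sqrt{q_\infty}Z)/\sqrt{q_\infty}$, interpreted as $Z$ if $q_\infty=0$. This limit has a continuous law, so its moment matrix $(EY^{i+j})_{0\le i,j\le K}$ is nonsingular. But $Y_1$ is within $o(1)$ in $L^{2K}$ of $e_1(a_1+\mu-a_0)/\sqrt q$. That variable takes at most $K$ values, so its moment matrix is singular. This contradiction proves the claim.

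Now (A7) gives $N\le C(\varepsilon+d^{2K})$, and hence $E\Lambda_{2K}(V_1)\le C(\varepsilon+d^{2K})$. It follows that $E\min(|V_1-a_0|,1)\le C(d+\varepsilon^{1/(2K)})$. Replace $\mu$ in $V_1$ by an independent copy $\mu'$ and use the triangle inequality. This gives the same bound for $E\min(|\mu-\mu'|,1)$. Since $\mu$ is bounded and centred, the lemma follows. ∎

We next bound the error of $\widehat{\boldsymbol\beta}$, following the argument for Lipschitz losses in van de Geer (2008). For a pair of subjects, write $m,m'$ for their predictors and $\epsilon,\epsilon'$ for their copies of $\mu+\sigma Z$. Put $w=\mathbf z^\top\mathbf d$. Given the covariates, the derivative of $E\ell(\boldsymbol\beta+\mathbf d)$ in $w$ is

$$P(\epsilon'>-m',\ \epsilon'>-m-w,\ \epsilon-\epsilon'<w)-P(\epsilon>-m,\ \epsilon>w-m',\ \epsilon'-\epsilon<-w).$$

It is nondecreasing, and it vanishes at $w=0$ by exchangeability. If $|m|,|m'|\le M_0$ and $w>0$, it is at least

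$$P(\epsilon'>M_0,\ 0\le\epsilon-\epsilon'<w)\ge c\min(w,1),$$

where $c$ depends on $M_0$. The case $w<0$ is symmetric.

By (C4) and the Paley–Zygmund inequality, $P(|w|\ge c\|\mathbf d\|_2)\ge c'$ for a constant $c'>0$. Choose $M_0$ with $2B^2/M_0^2\le c'/2$. The population excess loss is then at least $c_1Q(\mathbf d)$, where $Q(\mathbf d)=\min(\|\mathbf d\|_2^2,\|\mathbf d\|_2)$ and $c_1>0$ is a constant.

Let $\lambda=M_1\sqrt{\log p/n}$ and $r=8\lambda s/c_1$. The loss is 1-Lipschitz in $w$. By symmetrization and contraction, the largest difference between empirical and population excess loss on $\|\mathbf d\|_1\le r$ has mean at most $Cr\sqrt{\log p/n}$. For large $M_1$, this difference is at most $\lambda r/4$ with probability at least $1-\alpha/2$.

On this event, take $\mathbf d$ on the segment from $\mathbf0$ to $\widehat{\boldsymbol\beta}-\boldsymbol\beta$ with $\|\mathbf d\|_1\le r$. For small $\tau_n$ we have $4\lambda\sqrt s\le c_1$, and convexity gives

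$$c_1Q(\mathbf d)+\lambda\|\mathbf d\|_1\le\lambda r/4+2\lambda\sqrt s\|\mathbf d\|_2\le\lambda r/2+c_1Q(\mathbf d)/2.$$

No point of the segment can therefore have $\|\mathbf d\|_1=r$. So the inequality applies at its endpoint, and $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le C\sqrt{\tau_n}$.

For small $\tau_n$, it follows that $E\widehat m(\mathbf x)^2\le(B+1)^2$, so each second-stage subject is selected with probability at least $3/4$. The selected residuals correspond to $\theta=(\beta_0,G,\sigma,H)\in\Theta$, where $H$ is the conditional law of $\mathbf x^\top(\boldsymbol\beta-\widehat{\boldsymbol\beta})$. By (C4) and the Dvoretzky–Kiefer–Wolfowitz inequality, with overall probability at least $1-\alpha$,

$$\int u^{2K}dH\le C\tau_n^K,\qquad\sup_{t\ge R}|\widehat S(t)-S_\theta(t)|\le Cn^{-1/2}.$$

Suppose that this event occurs. If $G=\delta_0$, round $\beta_0$ and $\sigma$ to the grid, round the values of $\xi$ towards zero, and send values outside $[-n,n]$ to zero. This does not increase the moment and changes $S_\theta$ by $O(1/n)$. Thus (7) is feasible for large $M_2$. For general $G$, feasibility of (7) and Lemma A.4 imply $E|\mu|\le C(\sqrt{\tau_n}+n^{-1/(4K)})$. Taking $M>C$ completes the proof. ∎

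### A.6 Proof of Theorem 4.4

We use the hidden-direction construction of Diakonikolas et al. (2017). Under $\mathbb Q$, let $\mathbf x\sim N(\mathbf0,I_p)$, $m=0$ and $y^*=h\zeta+Z$.

To define $\mathbb P$, form $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Let $\mathbf v$ have one uniformly chosen entry equal to $s^{-1/2}$ in each block, and zeros elsewhere. Given $\mathbf v$, generate independent subjects by

$$\mathbf x=\zeta\mathbf v+(I_p-\mathbf v\mathbf v^\top)\mathbf g,\qquad\mathbf g\sim N(\mathbf0,I_p),\qquad y^*=h\mathbf x^\top\mathbf v+Z.$$

These populations are homogeneous, and $y^*=h\zeta+Z$ has the same law as under $\mathbb Q$. The covariates have identity covariance. Gauss quadrature underestimates the integral of a function with nonnegative $2K$th derivative, so $Ee^{t\zeta}\le e^{t^2/2}$. Thus (C1) and (C4) hold for small $\kappa$.

Put $\lambda_k=E\{E(He_k(\zeta)\mid y^*)\}^2/k!$. Then $\lambda_0=1$, and Cramér's inequality gives $\lambda_k\le C$ for all $k$. For $1\le k<2K$ we have $E\,He_k(\zeta)=0$. By Jensen's inequality, the density of $y^*$ is at least $e^{-h^2/2}\phi$. For these $k$, therefore,

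$$\lambda_k\le C\,E\int\frac{\{\phi(y-h\zeta)-\phi(y)\}^2}{\phi(y)}\,dy=C\,E(e^{h^2\zeta^2}-1)\le Ch^2.$$

Let $j_0=(s^{2K}/n)^{1/(2K-1)}$ and $D=\lfloor\eta j_0/16\rfloor$. If $D=0$, the two means in the theorem coincide, so assume $D\ge1$. Expand $T$ in orthonormal Hermite polynomials of the covariates. For one subject, the polynomial with multi-index $\mathbf a$ and degree $k$ has conditional mean $\mathbf v^{\mathbf a}He_k(\zeta)/\sqrt{\mathbf a!}$ given $(\mathbf v,\zeta)$. The Cauchy–Schwarz inequality and the multinomial theorem give

$$(E_{\mathbb P}T-E_{\mathbb Q}T)^2\le\operatorname{Var}_{\mathbb Q}(T)\;E\sum_{1\le k_1+\dots+k_n\le D}\ \prod_{i=1}^n\lambda_{k_i}(O/s)^{k_i}.$$

Here $O$ is the size of the overlap between the supports of two independent copies of $\mathbf v$. For large $n$, $P(O\ge j)\le(2s^2/p)^j\le p^{-\eta j/4}$.

The inner sum vanishes when $O=0$. Since $j_0/s\to0$, for $1\le O=j\le j_0$ it is at most

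$$\exp\{Cnh^2j/s+Cn(j/s)^{2K}\}\le\exp(C\kappa^2j\log p+Cj).$$

For small $\kappa$, these overlaps contribute $o(1)$ in total. For $O>j_0$, the inner sum is at most $\{C(n+1)\}^D\le p^{2D}$. These overlaps contribute at most $p^{2D-\eta j_0/4}\le p^{-2D}=o(1)$. ∎
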